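# A Primal Decomposition Method with Near-Optimal Scale-Free Bounds for Distributed Mixed-Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of agents that solve a Mixed-Integer Linear Program (MILP) with $S$ coupling constraints by primal decomposition. In the guarantees of Camisa, Notarnicola and Notarstefano, the restriction of the coupling constraints and the suboptimality bound are both proportional to a number of exceptional agents, equal to $S+1$ and later reduced to $S$. We give a distributed algorithm that replaces this number by a quantity $\kappa\le S$, defined through ratios of determinants to permanents of the consumption data. It depends neither on the sizes of the agents nor on the units of the resources. For every cone of consumption profiles, $\kappa$ is within a factor $O(\log^{3/2}S)$ of the best value that a guarantee based on the linear relaxation can have. It is polylogarithmic in $S$ for scenario constraints with ellipsoidal uncertainty, and of order $\sqrt S$ for approximately low-rank data.

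## I. Introduction

We consider $N$ agents that cooperate to solve

$$
\min_{x_1,\dots,x_N}\ \sum_{i=1}^N c_i^\top x_i\quad\text{subj. to}\quad \sum_{i=1}^N A_ix_i\preceq b,\qquad x_i\in X_i,\quad i=1,\dots,N. \tag{1}
$$

Here $b\in\mathbb R^S$, the order $\preceq$ is componentwise, and each $X_i\subset\mathbb R^{n_i}$ is a nonempty compact mixed-integer polyhedral set. Fast methods for (1) convexify the sets $X_i$, lower $b$ by a *restriction*, and round the solution of the resulting linear program (LP). The restriction determines both when such a method applies and how much cost it loses.

Fix *baselines* $L_i\in\mathbb R^S$ with $A_ix\succeq L_i$ on $X_i$. The default choice, used in [1], is the componentwise minimum of $A_ix$ over $X_i$. We call the nonnegative vectors $A_ix-L_i$, $x\in X_i$, *profiles*, and set

$$
\rho=\max_i\min_{x\in X_i}\|A_ix-L_i\|_\infty,\qquad
\gamma=\max_i\Big(\max_{x\in X_i}c_i^\top x-\min_{x\in X_i}c_i^\top x\Big).
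$$

Two lines of earlier work are relevant. The first concerns decomposition. Vujanic et al. [3] restrict each resource by the range of the local consumptions times $S$, or times a rank of the coupling. Adaptive restrictions are developed in [4], [5]. Camisa, Notarnicola and Notarstefano [1] use primal decomposition to obtain the restriction $(S+1)\rho$, which does not involve the range. Their rounding costs at most $(S+1)\gamma$. The journal version [2] replaces $S+1$ by $S$. These factors count the exceptional summands in the Shapley–Folkman lemma, as do the bounds in [6]–[8]. For knapsack problems, dynamic programming with running time exponential in $S$ reduces the loss to $S-1$ items [9].

The second line is discrepancy theory. Spencer's theorem [10], in the form proved by Ambrus and Bozzai [11], gives a rounding error $O(\sqrt S R)$, where $R$ is the largest entry of a profile. Bounds in terms of Euclidean norms are given in [12]. Lovász, Spencer and Vesztergombi [13] bound hereditary discrepancy from below by subdeterminants, and Matoušek [14] shows that their bound is tight up to logarithms. All these quantities grow with the size of the largest consumption, so they do not improve on $S\rho$ once some agents have large options.

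This paper determines, up to logarithms and for every coupling structure, the number that should replace $S+1$ in [1]. We define an *effective number of constraints* $S_{\rm eff}\in[1,S]$ and prove two results.

1. The feasibility and suboptimality guarantees, asymptotic and finite-time, hold with an integer
$$\kappa\le\min\{S,\ O(S_{\rm eff}\log^{3/2}(2S))\}$$
in place of $S+1$. The LP solution need not be unique.
2. For every cone of profiles with $S_{\rm eff}>1$, a restriction of order $S_{\rm eff}\,\rho$ and a rounding loss of order $S_{\rm eff}\,\gamma$ are necessary on some problems with those profiles, up to a change of units.

The table lists three consequences. In each row $R$ is arbitrary, and the profiles can span $\mathbb R^S$, in which case the counts in [2], [3] equal $S$.

| Coupling structure | $\kappa$ |
|---|---|
| $m$ resources with ellipsoidal uncertainty, $S$ scenario constraints | $O(m\log^{3/2}S)$ |
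| profiles within a factor $\beta$ of an $m$-dimensional subspace | $O(\sqrt{\beta mS})$ |
| uniform random matrices $A_i$, polynomially many variables | $O(\sqrt S)$ |

The improvement is asymptotic in $S$, and we have not optimized the large absolute constant in $\kappa$.

Our rounding uses the partial coloring lemma of Lovett and Meka [15]. Applying partial colorings to relative changes of weights is an idea from sparsification [16], and paying for each coloring with a small loss in the objective appears in bin packing [17]. The lower bound adapts the volume argument of [13]. What we add is the ratio of determinant to permanent, which gives a one-sided, scale-free counterpart of [13], [14].

Section II collects preliminaries, and Section III derives the algorithm. Section IV states its guarantees, which Section V evaluates on examples. Proofs are in the Appendix.

## II. Preliminaries and Distributed Framework

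### A. LP Approximation and Effective Number of Constraints

For $\sigma\ge0$, let $J^{\rm LP}_\sigma$ be the optimal cost of

$$
\min_{z}\ \sum_i c_i^\top z_i\quad\text{subj. to}\quad \sum_iA_iz_i\preceq b-\sigma\mathbf 1,\qquad z_i\in\operatorname{conv}(X_i). \tag{2}
$$

The optimal cost $J^{\rm MILP}$ of (1) is at least $J_0^{\rm LP}$. We do not assume that (1) is feasible, since this will be a conclusion.

**Assumption II.1.** Problem (2) is feasible for the restriction $\sigma$ in use.

Let $\mathcal K\subseteq\mathbb R^S_+$ be the convex cone generated by all profiles, and let $r$ be its dimension. We exclude the trivial case $r=0$. A *$k$-section* is a $k\times k$ matrix formed by taking $k$ vectors of $\mathcal K$ as columns and keeping $k$ of the $S$ rows. The permanent of such a matrix is $\operatorname{per}B=\sum_\pi\prod_sB_{s,\pi(s)}$, where $\pi$ ranges over permutations.

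**Definition II.2.** For $1\le k\le S$, let $\Delta_k\ge0$ be the least number such that

$$
|\det B|\le\Delta_k^{\,k}\operatorname{per}B\qquad\text{for every $k$-section }B. \tag{3}
$$

The *effective number of constraints* is $S_{\rm eff}=\max_k k\Delta_k$.

We have $\Delta_k\le1$, $\Delta_1=1$, and $\Delta_k=0$ for $k>r$. Hence $1\le S_{\rm eff}\le r$. Rescaling a row or a column multiplies both sides of (3) by the same factor. Thus $\Delta_k$ depends neither on the units of the resources nor on the lengths of the profiles.

Determinant and permanent are multilinear in the columns, so it suffices to check (3) on generators of $\mathcal K$. Finitely many generators suffice, because each $\operatorname{conv}(X_i)$ is a polytope. If $\Delta_k>0$, equality in (3) is therefore attained with $\operatorname{per}B>0$.

### B. Partial Coloring

**Lemma II.3 (Lovett and Meka [15]).** Let $u_1,\dots,u_q\in\mathbb R^m$, and let $\lambda_1,\dots,\lambda_q\ge0$ satisfy $\sum_le^{-\lambda_l^2/16}\le m/16$. Then there is $\xi\in[-1,1]^m$ with at least $m/2$ entries in $\{-1,1\}$ and $|u_l^\top\xi|\le\lambda_l\|u_l\|_2$ for all $l$.

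The randomized algorithm of [15] efficiently finds such a vector with those entries within any prescribed tolerance of $\pm1$. The exact form follows by compactness.

### C. Distributed Computation Framework

The agents are the nodes of a connected undirected graph, and $\mathcal N_i$ is the set of neighbors of $i$. The data $X_i$, $A_i$, $c_i$ are held by agent $i$ alone. The agents have built a rooted spanning tree, and they know $\rho$ from a maximum computation along it.

## III. Distributed Primal Decomposition with Balanced Rounding

The algorithm has two routines. The first solves (2) and is taken from [1]. The second turns its output into a mixed-integer solution.

### A. LP Solution over the Network

Agent $i$ holds an allocation $y_i^t\in\mathbb R^S$. It computes a solution $(z_i^t,v_i^t)$ of

$$
\min_{z_i,v_i}\ c_i^\top z_i+Mv_i\quad\text{subj. to}\quad A_iz_i\preceq y_i^t+v_i\mathbf 1,\quad z_i\in\operatorname{conv}(X_i),\quad v_i\ge0, \tag{4}
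$$

and a multiplier $\mu_i^t$ of the allocation constraint. It then sets

$$
y_i^{t+1}=y_i^t+\alpha^t\sum_{j\in\mathcal N_i}(\mu_i^t-\mu_j^t). \tag{5}
$$

**Assumption III.1.** The step-sizes satisfy $\alpha^t\ge0$, $\sum_t\alpha^t=\infty$ and $\sum_t(\alpha^t)^2<\infty$. Moreover, $\sum_iy_i^0=b-\sigma\mathbf 1$, and $M$ is sufficiently large.

**Proposition III.2 ([2, Prop. III.2], based on [18]).** Under Assumptions II.1 and III.1, every limit point of $z^t=(z_1^t,\dots,z_N^t)$ is an optimal solution of (2).

Any other LP solver with this property can be used.

### B. Mixed-Integer Solution Computation

Let $z_i\in\operatorname{conv}(X_i)$ be given. Agent $i$ writes $z_i$ as a convex combination of points of $X_i$, which we call *atoms*. An atom $j$ located at $x$ has a weight $p_j$, a profile $a_j=A_ix-L_i$, and a cost $g_j=c_i^\top x-\min_{x'\in X_i}c_i^\top x'\ge0$. Each agent also has an artificial *void* atom, with zero profile, zero cost and initial weight zero.

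An agent is *split* if at least two of its atoms have positive weight. An atom is *live* if it is not void, has positive weight, and belongs to a split agent. Let $n$ be the number of live atoms.

We move weight within agents until none is split. Neither the load $\sum_jp_ja_j$ nor the cost $\sum_jp_jg_j$ will increase from one phase to the next. The agents that end on their void atom are the exceptional ones, so the aim is to keep the total void weight small.

**Reduction.** Suppose that some nonzero change of the live weights preserves the load and each agent's total weight. Orient it so that the cost does not increase, and follow it until a weight vanishes. Repeat as long as possible. This is the usual constructive proof of the Shapley–Folkman lemma. Since the profiles span $r$ dimensions, at the end $n$ exceeds the number of split agents by at most $r$. Hence at most $r$ agents are split, and $n\le2r$.

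**Balancing.** While $n\ge120$, perform the following phase.

1. Let $w=\sum_{j\text{ live}}p_ja_j$. Form the $S\times n$ matrix $P_{sj}=p_j(a_j)_s/w_s$, with a zero row if $w_s=0$. Select rows one at a time, each farthest in Euclidean distance from the span of those already selected. Let $d_k$ be this distance at the $k$th selection. Choose an integer $k\in[n/240,n/120]$ that minimizes
$$\varepsilon=6\,d_k\sqrt{\ln(2S/k)}.$$
2. Divide every live weight by $1+\varepsilon$. Give the removed weight to the void atom of the same agent.
3. In each split agent with $q\ge2$ live atoms, form $\lfloor q/2\rfloor$ disjoint pairs of them. In each split agent with one live atom, pair it with the void atom. This gives $m\ge n/3$ pairs. Let $\omega_l$ be the weight of the lighter atom of pair $l$, with ties broken arbitrarily.
4. For each pair $l$, add $\xi_l\omega_l$ to the weight of the lighter atom and subtract it from the other, where $\xi$ is given by the next lemma.

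**Lemma III.3.** In every phase, $d_k\le\Delta_k$ for all integers $k\in[n/240,n/120]$. Moreover, there is $\xi\in[-1,1]^m$ with at least $m/4$ entries equal to $-1$ such that step 4 preserves the cost and the total void weight, and multiplies each component of the load of the $n$ atoms by at most $1+\varepsilon$.

**Completion.** Move every agent that is still split to its void atom. If this leaves more void agents than there were split agents after the reduction, undo the balancing and make those split agents void instead.

Let $G$ be the final set of void agents. Agent $i$, with final atom $j$, receives the allocation $\bar y_i=L_i+a_j$. As in [1], it computes $x_i$ from

$$
\operatorname*{lex\text{-}min}_{\rho_i,\,x_i}\ (\rho_i,\ c_i^\top x_i)\quad\text{subj. to}\quad A_ix_i\preceq\bar y_i+\rho_i\mathbf 1,\quad x_i\in X_i,\quad\rho_i\ge0. \tag{6}
$$

### C. Algorithm Description and Implementation

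> **Distributed Algorithm** (agent $i$)
>
> **Initialization:** choose $y_i^0$ with $\sum_iy_i^0=b-\sigma\mathbf 1$.
>
> **Evolution:** solve (4), exchange multipliers with the neighbors, and apply (5).
>
> **Output**, at any requested time $t$:
> 1. Decompose $z_i^t$ into atoms and merge them with the lists received from the children.
> 2. Apply the reduction to this list and send the remaining live atoms to the parent. The root instead continues with balancing and completion.
> 3. Receive from the parent the final atoms of the agents in the list sent. Tell each child the final atoms of the agents in its list.
> 4. Solve (6) and return its solution $x_i^t$.

The output routine makes one upward and one downward pass over the tree. A message describes at most $2r$ atoms, so it contains $O(rS)$ numbers. The balancing is done by one agent, on a problem whose size does not depend on $N$. It does not use the numbers $\Delta_k$.

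## IV. Feasibility Guarantees and Suboptimality Bounds

### A. A Near-Optimal Restriction

With the absolute constant $C=24000$, define

$$
\kappa=\min\Big\{r,\ \Big\lfloor C\sum_{k=1}^{r}\Delta_k\sqrt{\ln(2S/k)}\Big\rfloor\Big\}. \tag{7}
$$

Since $\Delta_k\le S_{\rm eff}/k$,

$$
\kappa\le\min\big\{S,\ C\,S_{\rm eff}\,(1+\ln r)\sqrt{\ln 2S}\big\}. \tag{8}
$$

The following result takes the place of the Shapley–Folkman lemma in the analysis.

**Proposition IV.1 (Rounding).** For arbitrary $z_i\in\operatorname{conv}(X_i)$, the routine of Section III-B has $|G|\le\kappa$. It returns points $x_i\in X_i$ with

$$
\sum_iA_ix_i\preceq\sum_iA_iz_i+|G|\rho\,\mathbf 1,\qquad
\sum_ic_i^\top x_i\le\sum_ic_i^\top z_i+|G|\gamma. \tag{9}
$$

We therefore use the restriction $\sigma^{\rm ASY}=\kappa\rho$. It never exceeds $S\rho$. The resource-by-resource capping of $\rho$ in [2] also carries over, since it concerns only what a single exceptional agent consumes.

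To assess $\kappa$, call a problem of the form (1) *similar* to the given one if, for some baselines, its profiles lie in $U\mathcal K$ for a positive diagonal matrix $U$. Proposition IV.1 holds for all similar problems with the same $\kappa$.

**Theorem IV.2 (Lower Bounds).** For every profile cone $\mathcal K$, the following hold with one binary variable per agent.

(i) If $S_{\rm eff}>1$, there is a similar problem with $\rho>0$ for which (2) is feasible with $\sigma=S_{\rm eff}\,\rho/30$, but (1) is infeasible.

(ii) There is a feasible similar problem with $\rho=0$, $\gamma=1$ and $J^{\rm MILP}-J_0^{\rm LP}\ge S_{\rm eff}/8$.

By (8), no rounding method can improve either factor in (9), over the problems similar to a given one, by more than $O(\log^{3/2}(2S))$ when $S_{\rm eff}>1$. This holds regardless of its computational cost.

### B. Asymptotic Guarantees

Let $z^\infty$ be any limit point of $z^t$, and let $x^\infty$ be the result of rounding it.

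**Theorem IV.3 (Feasibility).** Let Assumptions II.1 and III.1 hold with $\sigma=\kappa\rho$. Then $x^\infty$ is feasible for (1).

To bound the cost of the restriction we use the same constraint qualification as [1].

**Assumption IV.4 (Slater Condition).** There are $\hat z_i\in\operatorname{conv}(X_i)$ and $\zeta>0$ with $\sum_iA_i\hat z_i\preceq b-(\sigma+\zeta)\mathbf 1$.

Under this assumption, set $\Gamma=\big(\sum_ic_i^\top\hat z_i-J_\sigma^{\rm LP}\big)/\zeta\le N\gamma/\zeta$.

**Theorem IV.5 (Suboptimality Bound).** In the setting of Theorem IV.3, $\sum_ic_i^\top x_i^\infty\le J_\sigma^{\rm LP}+\kappa\gamma$. If Assumption IV.4 also holds, then

$$
\sum_ic_i^\top x_i^\infty-J^{\rm MILP}\le\kappa\,(\gamma+\Gamma\rho).
$$

When $\rho=0$, the first statement bounds the suboptimality by $\kappa\gamma$, with no restriction and no Slater condition.

### C. Finite-Time Guarantees

**Theorem IV.6 (Finite-Time Feasibility and Suboptimality).** Let Assumptions II.1 and III.1 hold with $\sigma=\kappa\rho+\delta$, where $\delta>0$. Then $x^t$ is feasible for (1) for all sufficiently large $t$. If Assumption IV.4 also holds, then for every $\epsilon>0$ and all sufficiently large $t$,

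$$
\sum_ic_i^\top x_i^t-J^{\rm MILP}\le\kappa\gamma+\Gamma(\kappa\rho+\delta)+\epsilon.
$$

**Remark IV.7 (Unknown $\kappa$).** We do not claim that the $\Delta_k$ can be computed efficiently. Any upper bound on $\kappa$ can replace it in Theorems IV.3, IV.5 and IV.6. Alternatively, the agents can run the algorithm for $\sigma=j\rho+\delta$, $j=0,\dots,S$, check the outputs by summation along the tree, and keep the cheapest feasible one. One of these runs has $j=\kappa$, so Theorem IV.6 applies to the result.

## V. Examples and Performance Comparison

**Proposition V.1.**

(i) Suppose that $\mathcal K\subseteq\Phi\mathcal K_0\subseteq\mathbb R_+^S$, where $\Phi$ is linear and $\mathcal K_0$ is a proper cone with a $\vartheta$-logarithmically homogeneous self-concordant barrier. Then $\Delta_k\le e\vartheta/k$, and $\kappa=O(\vartheta\log^{3/2}(2S))$.

(ii) Suppose that every profile $a$ satisfies $f\preceq a\preceq\beta f$ for some $f\succeq0$ in a fixed subspace of dimension $m$. Then $\Delta_k\le e\sqrt{\beta m/k}$, and $\kappa=O(\sqrt{\beta mS})$.

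(iii) Let the entries of the $A_i$ be independent and uniform on $[0,1]$, and let $\bar n=\sum_in_i$. With probability at least $1-1/(\bar nS)$,
$$\kappa=O\big(\sqrt S+\log(2\bar nS)\sqrt{\log 2S}\big)$$
simultaneously for all local sets and all baselines $L_i=A_i\ell_i$ with $\ell_i\preceq x$ on $X_i$.

### A. Scenario Constraints

Suppose that $0\in X_i$ and that $m$ resources are uncertain. For every local decision, the consumption of each of these resources is an affine function of a parameter $\theta$, nonnegative on the Euclidean unit ball. Each uncertain resource is constrained in finitely many scenarios $\theta$ from the ball, with arbitrary capacities. Another $m'$ coupling constraints, for instance demands, are arbitrary.

The default baselines vanish on the scenario rows. A function $\alpha+g^\top\theta$ is nonnegative on the ball exactly when $\|g\|_2\le\alpha$. So (i) applies with a product of $m$ second-order cones and $m'$ half-lines, for which $\vartheta=2m+m'$. With the same $\rho$ as in [1], [2], the restriction falls from $S\rho$ to

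$$O\big((m+m')\log^{3/2}(2S)\big)\,\rho,$$

whatever the dimension of $\theta$. The rounding loss falls by the same factor.

Some logarithmic factor in (8) is unavoidable. Take $q$ binary agents with costs $-x_j$ and consumptions $(1+\theta_j)x_j$. Use the $S=2^q$ scenarios $\theta\in\{\pm q^{-1/2}\}^q$, with capacities equal to the load of $z=\frac12\mathbf 1$. Then $S_{\rm eff}\le2e$, while every feasible $x$ satisfies
$$q/2-\mathbf 1^\top x\ge\max_\theta\theta^\top(x-z)=\tfrac12\sqrt{\log_2S}.$$

### B. Approximately Low-Rank Profiles

Case (ii) covers agents that follow $m$ standard consumption patterns up to bounded multiplicative errors. Such errors typically make the rank equal to $S$.

The order $\sqrt{mS}$ is exact for $\beta=2$. Let $H$ be a $q\times q$ Hadamard matrix with first row $\mathbf 1^\top$, and put $B=3\,\mathbf 1\mathbf 1^\top+H$. Then $|\det B|=4q^{q/2}$ and $\operatorname{per}B\le(4q)^q$. The columns of the direct sum of $m$ copies of $B$ satisfy (ii) with $S=mq$, and give $S_{\rm eff}\ge S\Delta_S\ge\sqrt{mS}/4$. Theorem IV.2 then supplies the matching lower bounds.

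Case (ii) also contains the range-based bound. If $\rho>0$, lowering all baselines by $\rho\mathbf 1$ doubles $\rho$ and gives $m=1$, $\beta=1+R/\rho$. The resulting restriction is $O(\sqrt{S\rho R})$, hence $O(\sqrt SR)$. Such estimates give no improvement on $S\rho$ once $R\ge S\rho$, whereas the hypotheses of Proposition V.1 place no limit on $R$.

## VI. Conclusions

The restriction and the rounding loss in primal decomposition are governed by the ratio of determinant to permanent of the consumption profiles. For every profile cone, the proposed algorithm attains the necessary order up to a factor $O(\log^{3/2}S)$, and it never uses more than $S$ exceptional agents. It remains open to close the logarithmic gap and to obtain a constant that is useful for moderate $S$.

## Appendix

### A. Proof of Lemma III.3

The distances $d_k$ are nonincreasing. Let $I$ be the set of the first $k$ selected rows, and let $P_{I,J}$ denote submatrices of $P$. The product $d_1\cdots d_k$ is the volume spanned by these rows. By the Cauchy–Binet formula and (3),

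$$
d_k^{\,k}\le d_1\cdots d_k=\Big(\sum_{|J|=k}(\det P_{I,J})^2\Big)^{1/2}\le\Delta_k^{\,k}\sum_{|J|=k}\operatorname{per}P_{I,J}\le\Delta_k^{\,k}\prod_{s\in I}\sum_jP_{sj}\le\Delta_k^{\,k}.
$$

Inequality (3) applies because $P_{I,J}$ is a $k$-section with rescaled rows. The sum of permanents consists of those terms of the expanded product that use distinct columns. Finally, each row sum of $P$ is at most one.

Now fix the $k$ chosen in step 1. Step 2 scales the live weights uniformly, so it leaves $P$ unchanged. Step 4 multiplies the live weight $p_j$ by $1+(T\xi)_j$ for an $n\times m$ matrix $T$. The columns of $T$ have disjoint supports of size at most two, and entries of modulus at most one. Hence $\|T\|_2\le\sqrt2$. Component $s$ of the load of the $n$ atoms is multiplied by $1+P_sT\xi$, where $P_s$ is row $s$ of $P$.

Write $P_s=h_s+f_s$, with $h_s$ in the span of the first $k-1$ selected rows and $\|f_s\|_2\le d_k$. Apply Lemma II.3 to the following linear forms in $\xi$:

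- with $\lambda=0$: the forms $P_sT\xi$ for those $k-1$ rows, the change in cost, and the change in total void weight;
- with $\lambda=4\sqrt{\ln(2S/k)}$: the $S$ forms $f_sT\xi$.

Its hypothesis holds because
$$(k+1)+k/2\le 5k/2\le n/48\le m/16.$$
The resulting $\xi$ satisfies, for every $s$,
$$|P_sT\xi|=|f_sT\xi|\le4\sqrt2\,d_k\sqrt{\ln(2S/k)}\le\varepsilon.$$
The vector $-\xi$ satisfies the same constraints, and one of $\pm\xi$ has at least $m/4$ entries equal to $-1$. ∎

### B. Proof of Proposition IV.1

*Invariants.* Weights stay nonnegative and sum to one within each agent. In a phase, step 2 divides the load of the live atoms by $1+\varepsilon$, and step 4 multiplies each component by at most $1+\varepsilon$. Step 2 does not increase the cost, since $g_j\ge0$, and step 4 preserves it. The reduction and the moves to void atoms increase neither load nor cost. Hence the final atoms $j(i)$ satisfy

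$$
\sum_i\bar y_i\preceq\sum_iA_iz_i,\qquad
\sum_ig_{j(i)}\le\sum_i\Big(c_i^\top z_i-\min_{x\in X_i}c_i^\top x\Big). \tag{10}
$$

*Progress.* If $\xi_l=-1$, the lighter atom of pair $l$ loses all its weight. Either that atom was live, or it was void and its agent is no longer split. In both cases an atom of the pair ceases to be live. No atom becomes live. Each phase therefore removes at least $m/4\ge n/12$ live atoms.

*Void weight.* Put $\tau_k=\Delta_k\sqrt{\ln(2S/k)}$, and let $I_n$ be the set of integers in $[n/240,n/120]$. For $n\ge120$ we have $|I_n|\ge\max\{1,\lfloor n/240\rfloor\}\ge n/480$. At most $n$ agents are split, so a phase adds void weight at most

$$
n\varepsilon\le6n\min_{k\in I_n}\tau_k\le2880\sum_{k\in I_n}\tau_k.
$$

A given $k$ belongs to $I_n$ only when $120k\le n\le240k$. Since $(12/11)^8>2$, this happens in at most eight phases. The completion adds less than $120$, and $\tau_1\ge\sqrt{\ln2}$. The final void weight, which is the number of void agents, is thus at most
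$$23040\sum_k\tau_k+120\le C\sum_k\tau_k.$$
The alternative in the completion has at most $r$ void agents, and the smaller count is kept. Hence $|G|\le\kappa$.

*Local problems.* If $i\notin G$, its final atom is feasible for (6) with $\rho_i=0$. So $A_ix_i\preceq\bar y_i$ and $c_i^\top x_i\le\min_{x\in X_i}c_i^\top x+g_{j(i)}$. If $i\in G$, then $\bar y_i=L_i$, so $\rho_i\le\rho$, and $c_i^\top x_i\le\min_{x\in X_i}c_i^\top x+\gamma$. Summing over $i$ and using (10) gives (9). ∎

### C. Proofs of Theorems IV.3, IV.5 and IV.6

By Proposition III.2, $z^\infty$ is optimal for (2). Applying (9) to it proves Theorem IV.3 and the first statement of Theorem IV.5.

Under Assumption IV.4, combine an optimal solution of the unrestricted LP and $\hat z$ with weights $\zeta/(\sigma+\zeta)$ and $\sigma/(\sigma+\zeta)$. The result is feasible for (2). Hence
$$(\sigma+\zeta)J^{\rm LP}_\sigma\le\zeta J_0^{\rm LP}+\sigma\sum_ic_i^\top\hat z_i,$$
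which rearranges to

$$
J_\sigma^{\rm LP}\le J_0^{\rm LP}+\Gamma\sigma\le J^{\rm MILP}+\Gamma\sigma. \tag{11}
$$

This completes the proof of Theorem IV.5.

For Theorem IV.6, the sequence $z^t$ lies in a compact set and all its limit points are optimal. Its distance to the optimal set of (2) therefore tends to zero. For all large $t$, it follows that $\sum_iA_iz_i^t\preceq b-\kappa\rho\mathbf 1$ and $\sum_ic_i^\top z_i^t\le J_\sigma^{\rm LP}+\epsilon$. Now apply (9) and (11). ∎

### D. A Scaling Lemma

We use two classical theorems. If a nonnegative square matrix has positive permanent, then alternately normalizing its rows and columns converges to a doubly stochastic matrix [19]. A doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k$ [20]. Note also that $k!/k^k\ge e^{1-k}$.

**Lemma A.1.** If $\Delta_k>0$, there are row-stochastic matrices $P^{(t)}$, each a $k$-section with positively rescaled rows, that converge to a doubly stochastic matrix $P$ with
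$$|\det P|\ge\Delta_k^{\,k}\,k!/k^k.$$
In particular, $\Delta_k\le e\lim_t|\det P^{(t)}|^{1/k}$.

*Proof.* Apply [19] to a section with positive permanent that attains equality in (3), and keep the iterates that follow a row normalization. Equality in (3) is preserved by scaling and by limits. Then apply [20]. ∎

### E. Proof of Theorem IV.2

Choose $k$ with $k\Delta_k=S_{\rm eff}$, and take $P^{(t)}$ and $P$ from Lemma A.1. Then

$$
k!\,|\det P|\ge(k!/k^k)^2S_{\rm eff}^{\,k}\ge e^{-2(k-1)}S_{\rm eff}^{\,k}. \tag{12}
$$

The columns of $P^{(t)}$ are the restrictions to $k$ rows of vectors $a_1,\dots,a_k\in U\mathcal K$, for a positive diagonal $U$. Their mean $\bar a\in U\mathcal K$ equals $1/k$ on those rows. Choose the other entries of $U$ small enough that $\|\bar a\|_\infty=1/k$.

We use the following fact. If a compact set $Y\subset\mathbb R^d$ has volume less than one, its image in $\mathbb R^d/\mathbb Z^d$ is not the whole torus. So some $z\in[0,1]^d$ satisfies $z-x\notin Y$ for all $x\in\mathbb Z^d$.

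*(i)* Since $S_{\rm eff}>1$, we have $k\ge2$. Let $E$ consist of the first $k-1$ columns of $P-\mathbf 1\mathbf 1^\top/k$, and let $E'$ consist of the first $k-1$ rows of $E$. Each column of $E$ sums to zero.

The vector $\mathbf 1/k$ is the mean of the columns of $P$, so $\det[E,\ \mathbf 1/k]=\det P/k$. Adding all other rows of this matrix to the last one shows that $\det E'=\det P/k$.

Put $\eta=S_{\rm eff}/30$ and $Y=\{y\in\mathbb R^{k-1}:Ey+(\eta/k)\mathbf 1\succeq0\}$. The map $y\mapsto E'y+(\eta/k)\mathbf 1$ sends $Y$ onto the simplex $\{g\succeq0:\mathbf 1^\top g\le\eta\}$. By (12) and $k^2\le4^{k-1}$,

$$
\operatorname{vol}Y=\frac{k^2\eta^{k-1}}{k!\,|\det P|}\le\frac1{S_{\rm eff}}\Big(\frac{4e^2}{30}\Big)^{k-1}<1.
$$

Hence there is $z\in[0,1]^{k-1}$ such that, for every $x\in\{0,1\}^{k-1}$, some component of $E(x-z)$ exceeds $\eta/k$. These finitely many strict inequalities persist when $P$ is replaced by $P^{(t)}$ with $t$ large. Fix such a $t$.

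Take $k-1$ agents with $X_j=\{0,1\}$, $A_j=a_j-\bar a$ and $L_j=-\bar a$, and set $b=\sum_jA_jz_j+(\eta/k)\mathbf 1$. The profiles are $\bar a$ and the $a_j$, so the problem is similar and $0<\rho\le1/k$. The point $z$ is feasible for (2) with $\sigma=\eta\rho$, while (1) is infeasible.

*(ii)* Put $\eta=S_{\rm eff}/8$ and $Y=\{y\in\mathbb R^k:Py\succeq0,\ \mathbf 1^\top y\le\eta\}$. Since $\mathbf 1^\top Py=\mathbf 1^\top y$, (12) gives

$$
\operatorname{vol}Y=\frac{\eta^k}{k!\,|\det P|}\le(e^2/8)^k<1.
$$

Hence there is $z\in[0,1]^k$ such that every $x\in\{0,1\}^k$ has either $(Px)_s>(Pz)_s$ for some $s$, or $\mathbf 1^\top(z-x)>\eta$. Again this persists for $P^{(t)}$ with $t$ large.

Take $k$ agents with $X_j=\{0,1\}$, $A_j=a_j$, $L_j=0$ and $c_j=-1$, and set $b=\sum_ja_jz_j$. Then $x=0$ is feasible, $\rho=0$ and $\gamma=1$. Every feasible $x$ costs more than $-\mathbf 1^\top z+\eta\ge J_0^{\rm LP}+\eta$. ∎

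### F. Proof of Proposition V.1

For (i) and (ii), Lemma A.1 shows that it suffices to bound $|\det P|$ when $P$ is a row-stochastic $k$-section with rescaled rows.

*(i)* Barrier parameters are used in a related way for sparsification in [23]. Let $F$ be the barrier, and let $\|\cdot\|_w$ be the Euclidean norm defined by its Hessian at an interior point $w$. We use three standard facts [21, Ch. 2]:

- $w+h\in\mathcal K_0$ whenever $\|h\|_w\le1$;
- $\|h\|_w\le-\nabla F(w)^\top h$ for $h\in\mathcal K_0$;
- $-\nabla F(w)^\top w=\vartheta$.

Write $P_{sj}=u_s^\top h_j$, with $h_j\in\mathcal K_0$ and $u_s$ nonnegative on $\mathcal K_0$. Take $w=\sum_jh_j+w_0$, with $w_0$ in the interior of $\mathcal K_0$. The last two facts give $\sum_j\|h_j\|_w\le\vartheta$. The first bounds the dual norms by $\|u_s\|_w^*\le u_s^\top w=1+u_s^\top w_0$.

The Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities give
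$$|\det P|\le\prod_s\|u_s\|_w^*\prod_j\|h_j\|_w.$$
Applying the arithmetic–geometric mean inequality and letting $w_0\to0$ yields $|\det P|\le(\vartheta/k)^k$. Thus $S_{\rm eff}\le e\vartheta$, and (8) applies.

*(ii)* The hypothesis extends to $\mathcal K$. So $Q\le P\le\beta Q$ entrywise, for a nonnegative matrix $Q$ of rank at most $m$. Let $s(j)$ be a row in which column $j$ of $P$ attains its maximum $\nu_j$.

The matrix $(Q_{s(j),l})_{j,l}$ is nonnegative, has row sums at most one, and has rank at most $m$. Its eigenvalues have modulus at most one, so its trace is at most $m$. Hence $\sum_j\nu_j\le\beta m$. This sum is the total sensitivity of [22].

Let $\chi_j$ be the column sums of $P$, which add up to $k$. The Hadamard and arithmetic–geometric mean inequalities give
$$(\det P)^2\le\prod_j\nu_j\chi_j\le(\beta m/k)^k.$$
The bound on $\kappa$ follows from (7) and

$$
\sum_{k=1}^S\sqrt{\frac{\ln(2S/k)}{k}}\le\sqrt S\int_0^1\sqrt{\frac{\ln(2/u)}u}\,du=O(\sqrt S). \tag{13}
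$$

*(iii)* The cone $\mathcal K$ lies in the cone generated by the columns of $[A_1\ \cdots\ A_N]$. It therefore suffices to check (3) on the $k\times k$ submatrices $B$ of this matrix.

Let $\Pi$ be the product of all entries of $B$. Hadamard's inequality gives $|\det B|\le k^{k/2}$. The arithmetic–geometric mean inequality gives $\operatorname{per}B\ge k!\,\Pi^{1/k}$.

Since $\mathbb E\,\Pi^{-1/2}=2^{k^2}$, Markov's inequality shows that $\Pi<e^{-4k^2}$ has probability at most $e^{-k^2}$. There are at most $(\bar nS)^k$ submatrices of order $k$. For $k\ge2\ln(2\bar nS)$ we have $(\bar nS)^ke^{-k^2}\le(4\bar nS)^{-k}$, and these terms sum to at most $1/(\bar nS)$.

Outside an event of that probability, $\Delta_k\le e^5/\sqrt k$ for all such $k$. Use $\Delta_k\le1$ for the smaller $k$, and conclude with (7) and (13). ∎

## References

[1] A. Camisa, I. Notarnicola, G. Notarstefano, "A primal decomposition method with suboptimality bounds for distributed mixed-integer linear programming," arXiv:1811.03657, 2018.

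[2] A. Camisa, I. Notarnicola, G. Notarstefano, "Distributed primal decomposition for large-scale MILPs," *IEEE Trans. Automatic Control*, vol. 67, 2022; arXiv:2010.14446.

[3] R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, M. Morari, "A decomposition method for large scale MILPs, with performance guarantees and a power system application," *Automatica*, vol. 67, 2016.

[4] A. Falsone, K. Margellos, M. Prandini, "A decentralized approach to multi-agent MILPs: finite-time feasibility and performance guarantees," *Automatica*, vol. 103, 2019.

[5] L. Manieri, A. Falsone, M. Prandini, "A novel decentralized approach to large-scale multi-agent MILPs," *IFAC-PapersOnLine*, vol. 56, no. 2, 2023.

[6] M. Udell, S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, 2016.

[7] B. Dubois-Taine, A. d'Aspremont, "Frank-Wolfe meets Shapley-Folkman: a systematic approach for solving nonconvex separable problems with linear constraints," arXiv:2406.18282, 2024.

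[8] A. Maggiar, O. Candogan, "Distributed optimization of M-convex functions subject to linear constraints via continuous relaxation and Shapley-Folkman decomposition," arXiv:2611.27732, 2026.

[9] K. Bringmann, A. Kulik, K. Węgrzycki, "Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with k-SUM in 2D," arXiv:2608.27600, 2026.

[10] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

[11] G. Ambrus, R. Bozzai, "Colorful vector balancing," arXiv:2302.10865, 2023.

[12] S. Guo, E. X. Fang, J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026.

[13] L. Lovász, J. Spencer, K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[14] J. Matoušek, "The determinant bound for discrepancy is almost tight," *Proc. Amer. Math. Soc.*, vol. 141, 2013.

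[15] S. Lovett, R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, vol. 44, 2015.

[16] V. Reis, T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," *SODA*, 2020.

[17] R. Hoberg, T. Rothvoss, "A logarithmic additive integrality gap for bin packing," *SODA*, 2017.

[18] I. Notarnicola, G. Notarstefano, "Constraint coupled distributed optimization: a relaxation and duality approach," arXiv:1711.09221, 2017.

[19] R. Sinkhorn, P. Knopp, "Concerning nonnegative matrices and doubly stochastic matrices," *Pacific J. Math.*, vol. 21, 1967.

[20] G. P. Egorychev, "The solution of van der Waerden's problem for permanents," *Adv. Math.*, vol. 42, 1981; proved independently by D. I. Falikman, *Math. Notes*, vol. 29, 1981.

[21] Y. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

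[22] M. Langberg, L. J. Schulman, "Universal ε-approximators for integrals," *SODA*, 2010.

[23] J. Saunderson, "Sparsification of sums with respect to convex cones," preprint, 2025.
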